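\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\pr{\textsf{P}}
\def\ep{\textsf{E}}
\def\Var{\textsf{Var}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\RR{\mathbb{R}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\adj{\mathrm{adj}}

\begin{document}

\title{\Large\bf An Elementary Proof of the Validity \\ of Two-sample Tests for Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two populations of networks can be compared through one studentized difference of means per link. Xia and Li showed that, under the null, the largest squared statistic has a Gumbel limit, even though the links are dependent, non-Gaussian, and far more numerous than the subjects. Results of this kind are usually derived from a strong multivariate Gaussian approximation, followed by a separate analysis of Gaussian extremes. In this article, we prove the theorem under its original conditions with neither ingredient. We smooth the indicator of rejection by a function whose derivatives are dominated by the function itself. A single Lindeberg replacement then leads from the data to independent normal variables. The only outside tools are Taylor's formula and textbook inequalities. The same lemmas prove the false discovery rate theorem of Xia and Li in full. For their power enhanced test, we show that the two stated guarantees can fail when the alternatives are dense, and we prove both when the alternatives are sparse.
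\end{abstract}

\section{Introduction}

A brain connectivity study typically yields one network per subject, and asks whether, and on which links, two groups of subjects differ. \citet{XL} answered the first question with a maximum-type test, and the second with a multiple testing procedure and a weighted refinement of it. The theory is delicate because, with $q$ links, decisions are made about $(2\log q)^{1/2}$ standard deviations from the mean. The ordinary central limit theorem says nothing there.

There are two established routes to the limit law of such a maximum. \citet{CLX13,CLX14} expand its distribution by the Bonferroni inequalities, transfer every term to Gaussian vectors by the theorem of \citet{Z87}, and estimate joint Gaussian tails of every order. Alternatively, one may invoke a high-dimensional central limit theorem \citep{CCKK22,CCKK26}, and then remove the correlations by the normal comparison of \citet{B64}. The second route is quick to describe, but its work lies in the cited limit theorem. For false discovery control, the standard argument \citep{L13,LS14} rests on Cram\'er-type moderate deviation theorems for single statistics and for pairs. More recently, \citet{CC26} derived relative error bounds from the high-dimensional central limit theorem, and \citet{JP27} combined Poisson approximation with Edgeworth expansions under physical dependence between coordinates. These recent results are much finer than the limit theorems considered here require.

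Specifically, let there be $n_d$ independent and identically distributed symmetric $p\times p$ matrices in group $d=1,2$, with the groups independent. Number the $q=p(p-1)/2$ links by $i=1,\ldots,q$. Let $S_{d,l,i}$ be the value of link $i$ for subject $l$ of group $d$, with mean $s_{d,i}$ and variance $\sigma_{d,i}^2>0$. The linkwise and global null hypotheses are
\[
H_{0,i}: s_{1,i}=s_{2,i}, \qquad\qquad H_0: s_{1,i}=s_{2,i}\ \text{ for all } i.
\]

We make three contributions. First, we give a self-contained elementary proof of the limiting null distribution, Theorem 1 of \citet{XL}, which we regard as the main theorem of that paper. Second, we obtain their Theorem 3 on false discovery control from the same lemmas, again with no added condition. Finally, we examine their Theorems 4 and 5 on the weighted procedure. These are false as stated, and we prove them under the sparsity that Xia and Li assume informally. Their Theorem 2, on minimax power, is a separate matter and is not treated. All theorem numbers refer to the arXiv version. We have not seen its supplement, so our comparisons are with the arguments cited above.

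Several ideas are borrowed. The replacement method is due to \citet{L22}. It was applied to smoothed maxima by \citet{C05} and \citet{CCK13}, and the latter also use the stability of derivative bounds under small shifts. Logistic smoothing appears in \citet{CCKK26}, and a smoothed truncated exponential in \citet{LZ21}. \citet{EL17} run the replacement with ratios in place of differences, for exponential test functions. Our covariance sum is that of \citet{B64}, and the passage from a variance bound to false discovery control follows \citet{L13}. What we add is the observation that one test function, dominating its own derivatives, handles non-normality, dependence and studentization together.

Our notation is as follows. Put $n=n_1n_2/(n_1+n_2)$ and $L=\log q$. As in \citet{XL}, $n_1\asymp n_2$, and limits are taken as $n_1,n_2,q\to\infty$. Inequalities are asserted for large $n$ and $q$, with constants $c,C>0$ that may change between lines. All order symbols are uniform over the links; thus $x_i=O_P(b)$ means $\max_i|x_i|=O_P(b)$. Let $G(h)=2\{1-\Phi(h)\}$, where $\Phi$ is the standard normal distribution function. We use the Mills bounds $c(1+h)^{-1}e^{-h^2/2}\le G(h)\le e^{-h^2/2}$ for $h\ge0$, and $G(h)\sim(2/\pi)^{1/2}h^{-1}e^{-h^2/2}$ as $h\to\infty$.

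Section \ref{sec:moment} records the moment conditions. Section \ref{sec:test} states the theorems on the global and simultaneous tests and explains the method, and Section \ref{sec:power} turns to the weighted procedure. Section \ref{sec:proof} contains all proofs. The main theorem needs only Sections \ref{sec:lemmas} and \ref{sec:pf1}.

\section{Moment Conditions}\label{sec:moment}

Let $Y_{d,l,i}=(S_{d,l,i}-s_{d,i})/\sigma_{d,i}$. Either of the following two conditions will suffice. In each, the constants are positive and do not depend on $d,l,i$.
\begin{enumerate}[(C1)]
\item (Sub-Gaussian tail) $\log p=o(n^{1/5})$ and $\ep\exp(\eta Y_{d,l,i}^2)\le K$.
\item (Polynomial tail) $p\le cn^{\gamma_0}$ and $\ep|Y_{d,l,i}|^{m}\le K$, where $m=4\gamma_0+2+\epsilon$.
\end{enumerate}
Note that (C2) need not provide a third moment. We treat both cases together after one truncation.

\section{Two-sample Test on Network Data}\label{sec:test}

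\subsection{Test statistics}

Let $\bar S_{d,i}$ be the sample mean and $V_{d,i}=n_d^{-1}\sum_l(S_{d,l,i}-\bar S_{d,i})^2$ the sample variance. Set
\[
T_i=\frac{\bar S_{1,i}-\bar S_{2,i}}{(V_{1,i}/n_1+V_{2,i}/n_2)^{1/2}},\qquad
v_i=\frac{\sigma_{1,i}^2}{n_1}+\frac{\sigma_{2,i}^2}{n_2},\qquad
\mu_i=\frac{s_{1,i}-s_{2,i}}{v_i^{1/2}}.
\]
Let $\Gamma_d$ be the $q\times q$ covariance matrix of the links in group $d$, with correlations $r_{d,i,j}$, and write $r_{ij}=\max_d|r_{d,i,j}|$.

\subsection{Global test}

The global test is based on $M_n=\max_iT_i^2$. Dependence is restricted by two conditions.
\begin{enumerate}[({A}1)]
\item The eigenvalues of $\Gamma_1$ and $\Gamma_2$ lie in $[C_0^{-1},C_0]$ for a constant $C_0$.
\item $\max_{i\ne j}r_{ij}<r$ for a constant $0<r<1$.
\end{enumerate}

\begin{theorem}[Theorem 1 of Xia and Li]\label{thm:global}
Assume (A1), (A2), and either (C1) or (C2). Under $H_0$, for every $x\in\RR$,
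\[
\pr(M_n-2\log q+\log\log q\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).
\]
\end{theorem}

Our proof uses (A1) only through its consequence $\sum_{i,j}r_{ij}^2=O(q)$.

\subsection{Simultaneous test}

Let $\cH_0=\{i:\mu_i=0\}$ and $q_0=|\cH_0|$. Let $R(h)$ count the links with $|T_i|\ge h$, and let $R_0(h)$ count those among them in $\cH_0$. For a level $0<\alpha<1$, the procedure rejects $H_{0,i}$ when $|T_i|\ge\hat h$, where
\begin{equation}\label{hhat}
\hat h=\inf\left\{0\le h\le(2L)^{1/2}:\ qG(h)\le\alpha\{R(h)\vee1\}\right\},
\end{equation}
and $\hat h=(2L)^{1/2}$ if the set is empty. Put $\FDP=R_0(\hat h)/\{R(\hat h)\vee1\}$ and $\FDR=\ep(\FDP)$. The conditions are as follows, with positive constants $\rho,\delta_0,\xi,\nu,c_1$.
\begin{enumerate}[({B}1)]
\item The set $\cS_\rho=\{i:|\mu_i|\ge L^{1/2+\rho}\}$ satisfies $|\cS_\rho|\ge\{1/(\pi^{1/2}\alpha)+\delta_0\}L^{1/2}$.
\item The sets $\cA_i=\{j:r_{ij}\ge L^{-2-\xi}\}$ satisfy $\max_i|\cA_i|=o(q^\nu)$, where $\nu<(1-r)/(1+r)$.
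\item $q_0\ge c_1q$.
\end{enumerate}

\begin{theorem}[Theorem 3 of Xia and Li]\label{thm:fdr}
Assume (A2), (B1)--(B3), and either (C1) or (C2). Then $\FDP/(\alpha q_0/q)\to1$ in probability, and $\FDR/(\alpha q_0/q)\to1$.
\end{theorem}

\subsection{Intuition and comparison to existing proofs}

We replace the indicator $I(|u|\ge h)$ by
\begin{equation}\label{fdef}
f(u)=f_h(u)=\frac{\cosh\beta u}{\cosh\beta u+\cosh\beta h},
\end{equation}
where $\beta$ grows slightly faster than $L^{1/2}$. The $k$th derivative of $f$ is at most $C\beta^kf$ in absolute value. Each Taylor remainder in Lindeberg's method is therefore a small multiple of the expectation being computed, however small that expectation is. This takes the place of moderate deviation theorems. The errors of smoothing and of studentization are both bounded by a multiple of $g=f(1-f)$. That function has the same property, so no anti-concentration inequality is needed either.

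For the maximum, we apply the replacement to $\prod_i\{1-f(u_i)\}$. We match only the variances, and deliberately take the Gaussian coordinates independent. The unmatched covariances contribute a sum over pairs, and a Chernoff bound shows that it is smaller than a negative power of $q$. The Gaussian expectation factorizes. Thus there is no inclusion--exclusion, no joint tail of three or more links, and no correlated Gaussian vector. The price is that the method relies on weak correlation, which the general central limit theorems do not.

\section{Power Enhancement}\label{sec:power}

\subsection{Auxiliary statistics and the weighted test}

Adapting \citet{GAP}, Xia and Li weight the $p$-values $p_i=G(|T_i|)$ by means of
\[
A_i=\frac{\sum_d(n_d/V_{d,i})\bar S_{d,i}}{(\sum_dn_d/V_{d,i})^{1/2}},
\]
which is their auxiliary statistic written symmetrically. A prespecified grid $\cJ$ consists of a bounded number of points, each of size $O(L^{1/2})$. A choice of one or more cut points from $\cJ$ divides the links into groups $\cG_k=\{i:\lambda_{k-1}<A_i\le\lambda_k\}$, the outer endpoints being $\pm\infty$. The proportion of alternatives in $\cG_k$ is estimated as in \citet{S02}, by
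\[
1-|\{i\in\cG_k:p_i>t_0\}|\big/\{(1-t_0)|\cG_k|\}
\]
with a fixed $0<t_0<1$. This estimate is clipped to $[\epsilon_0,1-\epsilon_0]$, $\epsilon_0=10^{-5}$, giving $\hat\pi_k$. On $\cG_k$, the weight $w_i$ is proportional to $\hat\pi_k/(1-\hat\pi_k)$, with $\sum_iw_i=q$. In particular,
\begin{equation}\label{wbound}
\epsilon_0^2\le w_i\le\epsilon_0^{-2}.
\end{equation}
The procedure of \citet{BH} is applied to $p_i/w_i$. That is, $R_w$ is the largest $k$ such that at least $k$ links have $p_i\le\alpha w_ik/q$, and the $R_w$ links with $p_i\le\alpha w_iR_w/q$ are rejected. The cut points are chosen to maximize $R_w$. Write $\FDP_{\adj}$ and $\FDR_{\adj}$ for the resulting error rates. Let $\Psi_{\adj}$ be the expected fraction of alternatives rejected, and $\Psi$ the same quantity for \eqref{hhat}.

\subsection{FDR control and power}

Theorems 4 and 5 of \citet{XL} assume (A2), (B1)--(B3), (C1), and $L=o(n^{1/C})$ for some $C>5$. They assert that
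\begin{equation}\label{claims}
\frac{\FDP_{\adj}}{\alpha q_0/q}\to1\ \text{in probability},\qquad
\frac{\FDR_{\adj}}{\alpha q_0/q}\to1,\qquad
\Psi_{\adj}\ge\Psi+o(1).
\end{equation}

\begin{proposition}\label{prop:counter}
There is a model with independent normal links that satisfies these assumptions, and in which all three assertions in \eqref{claims} fail.
\end{proposition}

Xia and Li motivate the weights by a sparse difference of means, but (B3) does not impose sparsity. Adding it restores \eqref{claims}.

\begin{theorem}\label{thm:adj}
Under the conditions of Theorem \ref{thm:fdr},
\begin{equation}\label{adjformula}
\FDP_{\adj}=\sum_{i\in\cH_0}\min\left(\frac{\alpha w_i}{q},\frac1{R_w}\right)+o_P(1)\le\alpha+o_P(1),
\end{equation}
so that $\limsup\FDR_{\adj}\le\alpha$. If also $q_0/q\to1$, then \eqref{claims} holds, and in fact $\Psi_{\adj}=\Psi+o(1)$.
\end{theorem}

The last equality concerns a fixed $\epsilon_0$, and does not exclude gains in finite samples.

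\section{Supplementary Material}\label{sec:proof}

\subsection{Technical lemmas}\label{sec:lemmas}

\paragraph{Truncation.}
Under (C1), put $\delta=n^{-1/3}$ and $\kappa=n^{-1/2}$. Under (C2), put $\delta=\kappa=n^{-\epsilon/(4m)}$. Let
\[
\tau^2=\max_{d,i}\ep\{Y_{d,1,i}^2I(|Y_{d,1,i}|>\delta n^{1/2})\}.
\]
Under (C1), $\tau^2\le C\exp(-\eta n^{1/3}/2)$. Under (C2), $\tau^2\le K(\delta n^{1/2})^{2-m}$, whence $q\tau^2/\delta^2\le Cn^{-\epsilon/4}$. In both cases $q\tau^2=o(\delta^2)$, $\delta L^{3/2}\to0$, and $\kappa L^{5/2}\to0$. Choose $\beta$ with $\beta/L^{1/2}\to\infty$ so slowly that
\begin{equation}\label{beta}
\beta=L^{1/2+o(1)},\qquad \beta\delta L\to0,\qquad \beta^3\kappa L\to0.
\end{equation}
Let $\tilde Y_{d,l,i}$ be $Y_{d,l,i}I(|Y_{d,l,i}|\le\delta n^{1/2})$, standardized to mean zero and variance one. Define
\[
\zeta_{d,i}=n_d^{-1/2}\sum_l\tilde Y_{d,l,i},\qquad
U_i=c_{1,i}\zeta_{1,i}-c_{2,i}\zeta_{2,i},\qquad
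c_{d,i}=\frac{\sigma_{d,i}}{(n_dv_i)^{1/2}},
\]
and note that $c_{1,i}^2+c_{2,i}^2=1$.

\begin{lemma}\label{lem:trunc}
(a) $|\tilde Y_{d,l,i}|\le3\delta n^{1/2}$, $\ep|\tilde Y_{d,l,i}|^3\le C\kappa n^{1/2}$, and $|\ep\tilde Y_{d,l,i}\tilde Y_{d,l,j}|\le r_{ij}+4\tau$.

(b) $\zeta_{d,i}=O_P(L^{1/2})$, and
\[
n_d^{1/2}(\bar S_{d,i}-s_{d,i})/\sigma_{d,i}=\zeta_{d,i}+O_P(\delta L^{1/2}),\qquad
V_{d,i}/\sigma_{d,i}^2=1+O_P(\delta L^{1/2}).
\]
\end{lemma}

\begin{proof}
Drop the indices, and let $Y'=YI(|Y|\le\delta n^{1/2})$ have mean $b$ and standard deviation $\sigma'$. Then $|b|\le\tau^2/(\delta n^{1/2})$ and $\|Y-(Y'-b)\|_2\le\tau$. Hence $|\sigma'-1|\le\tau$ and $\|\tilde Y-Y\|_2\le2\tau$. This gives (a), where the third moment is bounded by $C\ep|Y|^3$ under (C1), and by $\sup|\tilde Y|$ under (C2).

The probability that any observation is truncated is at most $(n_1+n_2)q\tau^2/(\delta^2n)\to0$. Outside this event $Y=\sigma'\tilde Y+b$ throughout, so the two left-hand sides displayed in (b) equal
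\[
\sigma'\zeta+n_d^{1/2}b\qquad\text{and}\qquad \sigma'^2\Big(n_d^{-1}\sum_l\tilde Y_l^2-\zeta^2/n_d\Big).
\]
By Bernstein's inequality and a union bound, $2q$ sums of independent centered terms, with terms bounded by $B$ and variances of the sums at most $v$, are uniformly $O_P\{(vL)^{1/2}+BL\}$. Apply this to $\zeta$ with $(B,v)=(3\delta,1)$, and to $n_d^{-1}\sum_l(\tilde Y_l^2-1)$ with $B=v=9\delta^2$. As $\tau$, $n_d^{1/2}b$ and $n^{-1/2}$ are $O(\delta)$, and $\delta L^{1/2}\to0$, (b) follows.
\end{proof}

Part (b) gives $U_i=O_P(L^{1/2})$ and
\begin{equation}\label{TU}
T_i=\{1+O_P(\delta L^{1/2})\}\{\mu_i+U_i+O_P(\delta L^{1/2})\}.
\end{equation}
By \eqref{beta}, therefore, with probability tending to one,
\begin{equation}\label{good}
|T_i-U_i|\le1/\beta\ \text{ for all } i\in\cH_0,\qquad |T_i|\ge2L^{1/2}\ \text{ for all } i\in\cS_\rho.
\end{equation}

\paragraph{Replacement.}
Let $X$ be the vector $U=(U_i)$, the vector $\zeta=(\zeta_{d,i})$, or a subvector of either. Then $X=\sum_{l=1}^NX_l$ is a sum of $N=n_1+n_2\le Cn$ independent centered vectors, one per subject. Their coordinates are bounded by $3\delta$ and have variances at most $1/n$. Put
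\[
\omega_{ij}=\sum_l|\ep X_{l,i}X_{l,j}|.
\]
For coordinates belonging to links $i\ne j$, this is at most $r_{ij}+4\tau$, by Lemma \ref{lem:trunc}(a) and $\sum_dc_{d,i}c_{d,j}\le1$. For coordinates of $\zeta$ from different groups it is zero.

Let $Z_l$ be centered Gaussian vectors, independent of each other and of the data, with \emph{independent} coordinates and $\Var(Z_{l,i})=\Var(X_{l,i})$. Then $Z=\sum_lZ_l$ is a standard normal vector. Let $W_l=\sum_{k<l}X_k+\sum_{k>l}Z_k$. For a smooth $\varphi$, Taylor's formula at $W_l$ gives
\begin{equation}\label{swap}
\begin{split}
|\ep\varphi(W_l+X_l)-\ep\varphi(W_l+Z_l)|\le{}&\sum_{i\ne j}|\ep X_{l,i}X_{l,j}|\;\ep|\partial_i\partial_j\varphi(W_l)|\\
&+\sum_{y=X_l,Z_l}\ep\sup_{0\le t\le1}|(y\cdot\nabla)^3\varphi(W_l+ty)|,
\end{split}
\end{equation}
since $W_l$ is independent of $(X_l,Z_l)$, and the linear and diagonal quadratic terms cancel. The signed differences on the left sum to $\ep\varphi(X)-\ep\varphi(Z)$. If $y$ consists of at most four coordinates of $X_l$ or of $Z_l$, then, for any fixed $C$,
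\begin{equation}\label{third}
\ep\big(|y|^3e^{C\beta|y|}\big)=O(\kappa/n).
\end{equation}
For $X_l$ this follows from Lemma \ref{lem:trunc}(a) and $\beta\delta\to0$. For $Z_l$ it follows from $\beta n^{-1/2}\to0$ and $n^{-1/2}\le\kappa$.

Call a positive function $\varphi$ of at most four variables \emph{regular} if its partial derivatives of order $k=1,2,3$ are bounded in absolute value by $C\beta^k\varphi$. Positive constants, $e^{\beta u}$ and $\cosh\beta u$ are regular. Sums, products and quotients of two regular functions are regular, and so are rotations. Hence $f$ in \eqref{fdef} and $g=f(1-f)$ are regular, with constants independent of $h$. Since $|\nabla\log\varphi|\le C\beta$, a regular function satisfies
\begin{equation}\label{shift}
e^{-C\beta|y|}\varphi(u)\le\varphi(u+y)\le e^{C\beta|y|}\varphi(u).
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $X$ have at most four coordinates, let $\varphi$ be regular, and suppose that $\Delta=\beta^3\kappa+\beta^2\sum_{i\ne j}\omega_{ij}\le1$. Then $\ep\varphi(X)=\{1+O(\Delta)\}\ep\varphi(Z)$, and $\ep\varphi(W_l)\le C\ep\varphi(Z)$ for all $l$.
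\end{lemma}

\begin{proof}
Put $e_0=\ep\varphi(Z)$ and $e_l=\ep\varphi(W_l+X_l)$. By \eqref{shift} and independence,
\[
e_{l-1}=\ep\varphi(W_l+Z_l)\ge\ep\varphi(W_l)\,\ep e^{-C\beta|Z_l|}\ge c\,\ep\varphi(W_l).
\]
Thus \eqref{swap}--\eqref{shift} give
\[
|e_l/e_{l-1}-1|\le C\Big(\beta^2\sum_{i\ne j}|\ep X_{l,i}X_{l,j}|+\beta^3\kappa/n\Big).
\]
The right sides sum to at most $C\Delta$. Multiplying the ratios, we get $|e_l/e_0-1|\le\exp(C\Delta)-1$ for all $l$, which proves both claims.
\end{proof}

\begin{lemma}\label{lem:smooth}
Take $X=U$. The following hold uniformly for $0\le h\le(2L)^{1/2}$.
\begin{enumerate}[(a)]
\item If $|t-u|\le1/\beta$, then $I(|t|\ge h)$ and $I(|t|>h)$ are both within $Cg(u)$ of $f(u)$.
\item If $Q=U_i$ or $Q\sim N(0,1)$, then $\ep f(Q)=\{1+o(1)\}G(h)$ and $\ep g(Q)=o\{G(h)\}$. Also, $\ep f(W_{l,i})\le CG(h)$.
\item If $Q=U$ or $Q=W_l$, and $i\ne j$, then $\ep f(Q_i)f(Q_j)\le C\exp\{-h^2/(1+\omega_{ij})\}$.
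\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $f(t)-1/2$ has the sign of $|t|-h$, both indicators are within $\min\{f(t),1-f(t)\}\le2g(t)$ of $f(t)$. Now use $|f'|\le\beta g$, and \eqref{shift} for $g$.

(b) We have $g(u)\le2e^{-\beta||u|-h|}$. Hence, for $Q\sim N(0,1)$,
\[
\ep g(Q)\le Ce^{-h^2/2}\int_\RR e^{-(\beta-h)|t|}\,dt\le C\,\frac{1+h}{\beta}\,G(h)=o\{G(h)\}.
\]
By (a), $\ep f(Q)=\{1+o(1)\}G(h)$. Lemma \ref{lem:ratio} in one dimension gives the remaining claims.

(c) For $0\le a\le\beta$, we have $f(u)\le\min\{1,2e^{\beta(|u|-h)}\}\le2e^{a(|u|-h)}$. Apply $e^t\le1+t+t^2/2+|t|^3e^{|t|}$ and \eqref{third} to each independent summand of $Q$. Since $\Var(Q_i\pm Q_j)\le2+2\omega_{ij}$, we obtain
\[
\ep f(Q_i)f(Q_j)\le4e^{-2ah}\sum_{\pm,\pm}\ep e^{a(\pm Q_i\pm Q_j)}
\le16\exp\{-2ah+a^2(1+\omega_{ij})+C\beta^3\kappa\}.
\]
Take $a=h/(1+\omega_{ij})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:pf1}

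Let $h=(2L-\log L+x)^{1/2}$, so that $qG(h)\to\pi^{-1/2}e^{-x/2}$. Put $F(u)=\prod_{i=1}^q\{1-f(u_i)\}$. On the event \eqref{good}, Lemma \ref{lem:smooth}(a) gives
\[
|I(M_n\le h^2)-F(U)|\le\sum_i|I(|T_i|>h)-f(U_i)|\le C\sum_ig(U_i).
\]
By Lemma \ref{lem:smooth}(b), it follows that $\pr(M_n\le h^2)=\ep F(U)+o(1)$, and also that
\[
\ep F(Z)=[1-\{1+o(1)\}G(h)]^q\to\exp(-\pi^{-1/2}e^{-x/2}).
\]
It remains to compare $\ep F(U)$ with $\ep F(Z)$ by \eqref{swap}.

Write $F(u)=\exp\{-\sum_i\ell(u_i)\}$, where $\ell=-\log(1-f)\ge f$. Since $\ell'(t)=\beta\tanh(\beta t)f(t)$, we have $|\ell^{(k)}|\le C\beta^kf$ for $k=1,2,3$, and
\[
|\partial_i\partial_jF(u)|\le\beta^2f(u_i)f(u_j),\qquad i\ne j.
\]
Put $B_k=\sum_if(u_i)|y_i|^k$. Then $F(u)\le e^{-B_0}$, and H\"older's inequality gives $B_k\le B_0^{1-k/3}B_3^{k/3}$ for $k=1,2$. By the chain rule,
\[
|(y\cdot\nabla)^3F(u)|\le C\beta^3e^{-B_0}(B_1^3+B_1B_2+B_3)
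\le C\beta^3e^{-B_0}(B_0^2+B_0+1)B_3\le C\beta^3B_3.
\]
By \eqref{shift}, \eqref{third} and Lemma \ref{lem:smooth}(b), each remainder in \eqref{swap} is therefore at most
\[
C\beta^3\sum_i\ep f(W_{l,i})\,\ep\big(|y_i|^3e^{C\beta|y_i|}\big)\le C\beta^3qG(h)\kappa/n\le C\beta^3\kappa/n.
\]
Sum \eqref{swap} over $l$. Using Lemma \ref{lem:smooth}(c) and $e^{-h^2}\le CLq^{-2}$, we get
\begin{equation}\label{berman}
|\ep F(U)-\ep F(Z)|\le C\beta^3\kappa+C\beta^2L\sum_{i\ne j}\omega_{ij}\,q^{-2/(1+\omega_{ij})}.
\end{equation}

By (A1), $\sum_{i,j}r_{d,i,j}^2\le C_0^2\,\mathrm{tr}(\Gamma_d^2)\le C_0^4q$. As $q\tau^2\to0$, this yields $\sum_{i\ne j}\omega_{ij}^2\le Cq$. Hence $\sum_{i\ne j}\omega_{ij}\le Cq^{3/2}$, and at most $Cq$ pairs have $\omega_{ij}>1/4$. By (A2), all $\omega_{ij}\le r'$ for a fixed $r'<1$. Splitting at $1/4$, the sum in \eqref{berman} is at most
\[
Cq^{3/2-8/5}+Cq^{1-2/(1+r')}.
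\]
Both exponents are negative, while $\beta^2L\le L^3$ and $\beta^3\kappa\to0$. So \eqref{berman} tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}\label{sec:pf2}

Define $h_*$ by $qG(h_*)=L^{1/4}$. Then $h_*<(2L)^{1/2}$. Let $U_i'=c_{2,i}\zeta_{1,i}+c_{1,i}\zeta_{2,i}$, so that $(U_i,U_i')$ is a rotation of $(\zeta_{1,i},\zeta_{2,i})$. This second coordinate is included only for use in Section \ref{sec:pf3}.

\begin{lemma}\label{lem:var}
Assume (A2) and (B2). Let $0\le h\le h_*$, and let $\varphi_i(u,u')\le f_h(u)$ be regular functions with a common constant. Put $D=\sum_{i\in\cH_0}\varphi_i(U_i,U_i')$. Then, uniformly in $h$, and with $Z$ standard normal in $\RR^2$,
\[
\ep D=\sum_{i\in\cH_0}\ep\varphi_i(Z)+o\{qG(h)\},\qquad
\frac{\Var(D)}{\{qG(h)\}^2}\le\frac{C}{qG(h)}+o(1/L).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ratio} for $(\zeta_{1,i},\zeta_{2,i})$ and \eqref{beta}, the $i$th term has mean $\{1+o(1/L)\}\ep\varphi_i(Z)$, which is at most $CG(h)$ by Lemma \ref{lem:smooth}(b). This proves the first claim. Since $\varphi_i\le1$, the variances of the terms sum to at most $CqG(h)$.

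If $j\notin\cA_i$, apply Lemma \ref{lem:ratio} to $\varphi_i\varphi_j$ and the four coordinates of $\zeta$ at $i$ and $j$. Here $\Delta\le\beta^3\kappa+C\beta^2(L^{-2-\xi}+\tau)=o(1/L)$. The Gaussian expectation factorizes, so the covariance is $o(1/L)G(h)^2$.

At most $q^{1+\nu}$ pairs remain. Fix $r'\in(r,1)$ with $\nu<(1-r')/(1+r')$. By Lemma \ref{lem:smooth}(c), the Mills bound and $G(h)\ge1/q$, each of their covariances is at most
\[
Ce^{-h^2/(1+r')}\le CLG(h)^{2/(1+r')}\le CLq^{2r'/(1+r')}G(h)^2.
\]
Their total, divided by $\{qG(h)\}^2$, is at most $CLq^{\nu-(1-r')/(1+r')}=o(1/L)$.
\end{proof}

We first show that
\begin{equation}\label{lln}
\sup_{0\le h\le h_*}\frac{|R_0(h)-q_0G(h)|}{qG(h)}\to0\quad\text{in probability}.
\end{equation}
Fix $\theta>0$. Define $h_k$ by $G(h_k)=\min\{1,(1+\theta)^kG(h_*)\}$ for $k=0,1,\ldots$, stopping when $h_k=0$. There are $O(L)$ such points, and $\sum_k1/\{qG(h_k)\}=O(L^{-1/4})$. The variance bounds of Lemma \ref{lem:var} thus sum to $o(1)$ over these points. By Chebyshev's inequality and Lemma \ref{lem:smooth}(b), simultaneously for all $h=h_k$,
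\[
\sum_{i\in\cH_0}f(U_i)=q_0G(h)+o_P\{qG(h)\},\qquad \sum_{i\in\cH_0}g(U_i)=o_P\{qG(h)\}.
\]
By \eqref{good} and Lemma \ref{lem:smooth}(a), the ratio in \eqref{lln} is $o_P(1)$ uniformly over the $h_k$. Since $R_0$ and $G$ are monotone, the supremum is at most $\theta+o_P(1)$. As $\theta$ is arbitrary, \eqref{lln} follows.

On the event \eqref{good}, (B1) gives $\alpha R(h)\ge\alpha|\cS_\rho|\ge L^{1/4}$ for all $h\le(2L)^{1/2}$. So $h_*$ belongs to the set in \eqref{hhat}, and $\hat h\le h_*$. Since $G$ is continuous and $R$ is nonincreasing, approaching $\hat h$ from within that set gives $qG(\hat h)\le\alpha R(\hat h)$. In particular, $\hat h>0$. Approaching from below gives the reverse inequality. Hence $qG(\hat h)=\alpha R(\hat h)$, and
\[
\frac{\FDP}{\alpha q_0/q}=\frac{R_0(\hat h)}{q_0G(\hat h)}.
\]
This tends to one in probability, by \eqref{lln} and (B3). The left side never exceeds $1/(\alpha c_1)$, so its expectation also tends to one. \qed

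\subsection{Proof of Theorem \ref{thm:adj}}\label{sec:pf3}

\paragraph{Null $p$-values within groups.}
Fix $\lambda\in\cJ$. For $i\in\cH_0$, put $a_i=s_{1,i}(\sum_dn_d/\sigma_{d,i}^2)^{1/2}$. Lemma \ref{lem:trunc}(b) gives
\[
A_i=\{1+O_P(\delta L^{1/2})\}a_i+U_i'+O_P(\delta L).
\]
Divide $A_i-\lambda$ by the factor in braces. As $U_i'-\lambda=O_P(L^{1/2})$, the result is $a_i+U_i'-\lambda+o_P(1/\beta)$, whatever the size of $a_i$.

Let $\psi_i(u')=[1+\exp\{\beta(a_i+u'-\lambda)\}]^{-1}$ and $\chi_i=\psi_i(1-\psi_i)$. Both are regular, and $\psi_i'=-\beta\chi_i$. The proof of Lemma \ref{lem:smooth}(a) applies to them. So, with probability tending to one, for all $i\in\cH_0$ and $h\le h_*$,
\[
|I(|T_i|\ge h,A_i\le\lambda)-f(U_i)\psi_i(U_i')|\le Cg(U_i)+Cf(U_i)\chi_i(U_i').
\]
Since $\int\chi_i=1/\beta$, the standard normal means of $\chi_i$ and $\psi_i$ are $O(1/\beta)$ and $\Phi(\lambda-a_i)+O(1/\beta)$. Apply Lemma \ref{lem:var} to $f\psi_i$, $g$ and $f\chi_i$ at the points $h_k$, and use monotonicity in $h$ as for \eqref{lln}. This gives, uniformly for $0\le h\le h_*$,
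\[
\sum_{i\in\cH_0}I(|T_i|\ge h,A_i\le\lambda)=G(h)\sum_{i\in\cH_0}\Phi(\lambda-a_i)+o_P\{qG(h)\}.
\]
For $\lambda=\infty$ this is \eqref{lln}. Take differences in $\lambda$, and compare with $h=0$. We obtain, simultaneously for the boundedly many possible groups $\cG$ and all $L^{1/4}/q\le t\le1$,
\begin{equation}\label{group}
|\{i\in\cH_0\cap\cG:p_i\le t\}|=t\,|\cH_0\cap\cG|+o_P(qt).
\end{equation}

\paragraph{False discoveries.}
On the event \eqref{good}, $p_i\le q^{-2}$ for $i\in\cS_\rho$, so $R_w\ge|\cS_\rho|\ge cL^{1/2}$ by \eqref{wbound}. We may thus use \eqref{group} in each selected group, with $t=\min(1,\alpha w_iR_w/q)$. The errors are $o_P(R_w)$. Summing over the groups and dividing by $R_w$ proves \eqref{adjformula}.

Now let $q_1=q-q_0=o(q)$. Since $(1-\FDP_{\adj})R_w\le q_1$ and $\alpha<1$, we have $R_w\le Cq_1$ with probability tending to one. Each minimum in \eqref{adjformula} is then $\alpha w_i/q$, and $\sum_{i\in\cH_0}w_i=q-O(q_1)$. Hence $\FDP_{\adj}\to\alpha$ in probability, and $\FDR_{\adj}\to\alpha$.

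\paragraph{Power.}
By the last paragraph of Section \ref{sec:pf2}, with probability tending to one, \eqref{hhat} is the weighted rule with $w_i\equiv1$. The following bounds therefore apply to both procedures. Fix a small $\theta>0$, and put $t_+=Cq_1/q$ and $t_-=\alpha\epsilon_0^2\theta q_1/q$. For large $C$, with probability tending to one, every rejected link has $p_i\le t_+$. Conversely, if at least $\theta q_1$ links have $p_i\le t_-$, then all such links are rejected, by \eqref{wbound}. So $\Psi$ and $\Psi_{\adj}$ both lie between $P_--\theta-o(1)$ and $P_++o(1)$, where
\[
P_\pm=q_1^{-1}\sum_{i\notin\cH_0}\pr(p_i\le t_\pm).
\]

The thresholds $h_\pm=G^{-1}(t_\pm)$ tend to infinity and are $O(L^{1/2})$. As $t_+/t_-$ is constant and $G(h+u)\le e^{-hu}G(h)$ for $u\ge0$, we have $h_--h_+\to0$. By \eqref{TU}, the event $t_-<p_i\le t_+$ then forces $|\mu_i+U_i|=h_++o_P(1)$. Its probability tends to zero uniformly in $i$, because $U_i$ is asymptotically standard normal, uniformly in $i$, by Lyapunov's theorem and \eqref{third}. Thus $P_+-P_-\to0$, and $|\Psi_{\adj}-\Psi|\le\theta+o(1)$. Let $\theta\to0$. \qed

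\subsection{Proof of Proposition \ref{prop:counter}}

Let $p$ be a multiple of $8$, let $n_1=n_2=q$, and let all links be independent normal with variance one. Take three classes of links, of sizes $q/2$, $q/4$ and $q/4$, with $(s_{1,i},s_{2,i})$ equal to
\[
(2,1),\qquad(-1,-1),\qquad(-1+1/q,-1),
\]
respectively. These are strong alternatives, nulls, and alternatives with $\mu_i\to0$. All the assumptions hold, with $r=1/2$ and $\nu=c_1=1/4$.

With probability tending to one, $A_i\ge cq^{1/2}$ and $p_i\le q^{-2}$ throughout the first class, and $A_i\le-cq^{1/2}$ throughout the others. Every choice of cut points then yields the same two nonempty groups. In each of the last two classes, the $p$-values are independent, identically distributed and asymptotically uniform. So their empirical distribution function converges uniformly, in probability, to the uniform one. With probability tending to one, the clipped estimates for the two groups are therefore $1-\epsilon_0$ and $\epsilon_0$, and the last two classes receive the weight
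\[
w=\frac{2\epsilon_0^2}{\epsilon_0^2+(1-\epsilon_0)^2}<1.
\]

The first class is rejected entirely. The others face the threshold $t=\alpha wR_w/q$, where $R_w/q=(1+t)/2+o_P(1)$. Hence $t\to t_w=\alpha w/(2-\alpha w)$ in probability, and
\[
\FDP_{\adj}\to\frac{t_w/4}{(1+t_w)/2}=\frac{\alpha w}{4}\ \text{ in probability},\qquad
\Psi_{\adj}\to\frac{2+t_w}{3}.
\]
Since $\alpha q_0/q=\alpha/4$, both ratios in \eqref{claims} tend to $w\ne1$. The same calculation with unit weights gives $\Psi\to(2+t_1)/3$, where $t_1=\alpha/(2-\alpha)>t_w$. \qed

\end{document}
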